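# A Short Proof of Identification under Missingness Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When unrecorded values are stored as zeros, a change in recording rates shifts the observed distribution even if the population stays the same. Zhou, Balakrishnan, and Lipton showed that, for underreporting completely at random, the labeled target distribution is an explicit function of the labeled source distribution and the relative missingness rates. We prove their theorem in a few lines, by observing that a rescaled source mask has the same mean as the target mask. The argument (i) handles relative rates of either sign at once; (ii) needs no formula for the corrupted distribution and no composition of masks; (iii) applies unchanged to discrete, continuous, and mixed data; and (iv) recovers the clean distribution in closed form when the rates are known.

## 1 Introduction

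Picture two clinics that serve the same population and record smoking with a checkbox. The first ticks the box for 40% of its smokers and the second for 80%. At neither clinic does an empty box reveal whether the patient smokes. Even so, the records are easy to compare: on average, one tick at the first clinic stands for two at the second. With many features and an outcome, all dependent on one another, does this way of counting still convert one joint distribution into the other?

The main theorem of Zhou et al. (2022, Theorem 5.2) provides a conversion formula for this problem, which they call **Domain Adaptation under Missingness Shift** (DAMS). Their proof masks the source distribution a second time, at rates that may be negative, and reduces the resulting double sum to the target distribution.

Here we show that the counting argument already proves the theorem. Once the clean data are fixed, the indicator of any event concerning one feature is an affine function of one mask bit. The bits are independent, so the expectation of a product of such indicators depends only on the means of the bits. Rescaling the source bits makes these means agree with those of the target. Appendix A contains the complete proof, which uses no lemma from the original paper.

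## 2 Related Work

The closest work is that of Zhou et al. (2022), to whom the model and the theorem are due. They give two arguments. The general one (their Appendix E) is a chain of eleven equalities. It substitutes one corruption formula into another, exchanges the sums, sorts coordinates by the zero patterns of three vectors, and removes the intermediate vector with a sum-of-products identity. The shorter one (their Appendix G) multiplies two Bernoulli masks, and applies only if no feature is recorded more often in the target than in the source. They recover the clean distribution by a separate induction (their Appendix D). We know of no other published proof of the full theorem.

Rescaling an inclusion indicator to correct its mean goes back to Horvitz and Thompson (1952) and is familiar from dropout (Wager et al., 2013). Zhou et al. also use such rescalings, for regularization and for first and second moments. It is likewise standard that the expectation of a multilinear polynomial in independent variables depends only on their means (see O'Donnell, 2014). Our contribution is to apply these two ideas to indicators of events, where they yield the whole identification theorem.

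Inverting a *known* corruption has a long history, including matrix corrections for misclassification (Barron, 1977) and unbiased losses for noisy labels (Natarajan et al., 2013). On finite alphabets, the invertibility of masking appears in Bora et al. (2018) and Li et al. (2019). For binary features, equal source rates, and a clean target, the weight that our formula uses for the all-zero vector is the unbiased estimator from lossy population recovery (Dvir et al., 2012; Polyanskiy et al., 2017).

## 3 DAMS Problem Setup

We follow the notation of Zhou et al. (2022). The clean covariates $X\in\mathbb R^d$ and the label $Y\in\mathbb R$ have an arbitrary joint distribution, shared by the source $s$ and the target $t$.

**Underreporting Completely at Random (UCAR).** In domain $e\in\{s,t\}$, the recorded covariates are the coordinatewise product

$$\widetilde X^e=X\odot\xi^e,\qquad \xi^e_j\sim\text{Bernoulli}(1-m^e_j).$$

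The bits $\xi^e_1,\dots,\xi^e_d$ are unobserved and mutually independent, and the mask $\xi^e$ is independent of $(X,Y)$. The missingness rates $m^s\in[0,1)^d$ and $m^t\in[0,1]^d$ are unknown.

**Relative Missingness.** The relative rates $r=r^{s\to t}$ are

$$r_j=\frac{m^t_j-m^s_j}{1-m^s_j}\in(-\infty,1].$$

We use this definition in the equivalent form

$$\mathbb E\big[(1-r_j)\,\xi^s_j\big]=1-m^t_j=\mathbb E\big[\xi^t_j\big].\tag{1}$$

## 4 Limits of Further Masking

If every $r_j\ge0$, the target can be simulated by masking the source again. A small example shows why this reasoning cannot cover all rates.

**Example 1 (Improved Records).** Let $d=1$ and $X=Y\sim\text{Bernoulli}(1/2)$. Take $m^s=1/2$ and $m^t=0$, so that $r=-1$. The pair $(\widetilde X^s,Y)$ takes the values $(0,0)$, $(0,1)$, $(1,1)$ with probabilities $1/2$, $1/4$, $1/4$, whereas $\widetilde X^t=Y$.

**Remark 1.** In Example 1, no randomized transformation of the source covariate alone produces the labeled target distribution. On input $0$, it would have to return $0$ with probability one and also return $1$ with probability one.

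Equation (1) meets no such obstacle. In the example, $2\xi^s$ is not a mask, but it has the right mean, and that is all we need.

## 5 Identification Results

We state the identification formula for arbitrary distributions, together with its original discrete form (Theorem 5.1). We then recall how the data supply $r$ (Remark 2) and recover the clean distribution as a special case (Corollary 5.2).

For discrete data, write $p_{x,y}=P(X=x,Y=y)$ and $\widetilde p^{\,e}_{x,y}=P(\widetilde X^e=x,Y=y)$. Let $[v]_{\ne0}=\mathbf 1[v\ne0]$, and set $0^0=1$.

**Definition 1 (m-reachability; Zhou et al., 2022).** We write $z\leadsto x$ if $x$ arises from $z$ by zeroing some coordinates, that is, if $z_j=x_j$ whenever $x_j\ne0$.

**Theorem 5.1.** *Assume UCAR, with $m^s\in[0,1)^d$ and $m^t\in[0,1]^d$. For Borel sets $B_1,\dots,B_d,C\subseteq\mathbb R$, define*

$$w_j(v)=(1-r_j)\,\mathbf 1[v\in B_j]+r_j\,\mathbf 1[0\in B_j].$$

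*Then*

$$P\big(\widetilde X^t\in B_1\times\dots\times B_d,\ Y\in C\big)=\mathbb E\Big[\mathbf 1[Y\in C]\prod_{j=1}^d w_j(\widetilde X^s_j)\Big].\tag{2}$$

*Hence $r$ and the distribution of $(\widetilde X^s,Y)$ determine the distribution of $(\widetilde X^t,Y)$. For discrete data,*

$$\widetilde p^{\,t}_{x,y}=\sum_{z:\,z\leadsto x}\widetilde p^{\,s}_{z,y}\prod_{j=1}^d(1-r_j)^{[x_j]_{\ne0}}\;r_j^{\,[z_j]_{\ne0}-[x_j]_{\ne0}}.\tag{3}$$

Equation (3) is Theorem 5.2 of Zhou et al. (2022). The reason for (2) is that $w_j(\widetilde X^s_j)$ is the indicator $\mathbf 1[\widetilde X^t_j\in B_j]$, viewed as an affine function of $\xi^t_j$ and evaluated at $(1-r_j)\xi^s_j$. By (1) and independence, this substitution preserves the expectation of the product (proof in Appendix A). In Example 1, the formula gives $\widetilde p^{\,t}_{1,1}=2\cdot\frac14=\frac12$ and $\widetilde p^{\,t}_{0,1}=\frac14-\frac14=0$, as it should.

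**Remark 2.** As Zhou et al. observe, $P(\widetilde X^e_j\ne0)=(1-m^e_j)P(X_j\ne0)$, and therefore

$$1-r_j=\frac{P(\widetilde X^t_j\ne0)}{P(\widetilde X^s_j\ne0)}$$

when the denominator is positive. When it is zero, $w_j(\widetilde X^s_j)=\mathbf 1[0\in B_j]$ almost surely, so $r_j$ plays no role in (2). Thus the labeled source and unlabeled target distributions always suffice for identification.

Taking the target to be the clean domain gives an explicit version of their Lemma 5.1 (proof in Appendix B).

**Corollary 5.2.** *If $m=m^s\in[0,1)^d$ is known, the distribution of $(\widetilde X^s,Y)$ determines that of $(X,Y)$. For discrete data,*

$$p_{x,y}=\sum_{z:\,z\leadsto x}\widetilde p^{\,s}_{z,y}\prod_{j=1}^d\frac{(-m_j)^{[z_j]_{\ne0}-[x_j]_{\ne0}}}{(1-m_j)^{[z_j]_{\ne0}}}.$$

## 6 Estimation Results

The right side of (2) is a source expectation, so it can be estimated by a sample average. The same is true for any bounded loss (proof in Appendix C).

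**Proposition 1.** *For $u\in\{0,1\}^d$, let $c(u)=\prod_j(1-r_j)^{u_j}r_j^{1-u_j}$. For every bounded Borel function $f$,*

$$\mathbb E\big[f(\widetilde X^t,Y)\big]=\mathbb E\Big[\sum_{u\in\{0,1\}^d}c(u)\,f(\widetilde X^s\odot u,Y)\Big].\tag{4}$$

If every $r_j\ge0$, then $c$ is the mask distribution in the non-parametric adjustment of Zhou et al. (2022). For other values of $r$, the weights are signed. Given the true $r$, equation (4) still provides an unbiased estimate of the target risk, in the manner of Natarajan et al. (2013). Its variance may be large, since $\sum_u|c(u)|=\prod_{j:\,r_j<0}(1-2r_j)$ can grow exponentially with $d$.

## 7 Discussion

The original proof follows three vectors (clean, masked once, and masked twice) and spends most of its effort summing out the middle one. Kronecker-product notation would shorten that calculation, but one would still write down two masking kernels and compose them. Our proof relies on the same independence across coordinates and only compares two means for each coordinate. It has no intermediate vector to sum out, and neither the sign of $r_j$ nor the type of the data matters.

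The proof also shows which assumptions are used. Equations (2) and (3) hold for a constant vector $r$ whenever the bits of each mask are conditionally independent given $(X,Y)$ and

$$\mathbb E[\xi^t_j\mid X,Y]=(1-r_j)\,\mathbb E[\xi^s_j\mid X,Y].$$

Recording rates may therefore depend on the data, provided that their ratios do not. Independence cannot simply be dropped. If $X=(1,1)$, two independent fair bits and two identical fair bits have the same rates but produce different observed distributions.

## Appendix A. Identification of the Target Distribution by Matching Means

We prove Theorem 5.1.

*Proof.* Put $a_j=\mathbf 1[0\in B_j]$ and $b_j=\mathbf 1[X_j\in B_j]-a_j$. A mask bit is $0$ or $1$, so in both domains

$$\mathbf 1[\widetilde X^e_j\in B_j]=a_j+b_j\,\xi^e_j,\qquad\text{and hence}\qquad w_j(\widetilde X^s_j)=a_j+b_j\,(1-r_j)\,\xi^s_j.$$

Given $(X,Y)$, the $a_j$ and $b_j$ are constants, while the bits of each mask remain independent with unchanged means. By (1), the products $\prod_j\mathbf 1[\widetilde X^t_j\in B_j]$ and $\prod_j w_j(\widetilde X^s_j)$ therefore have the same conditional expectation, namely

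$$\prod_{j=1}^d\big(a_j+b_j(1-m^t_j)\big).$$

Multiplying by $\mathbf 1[Y\in C]$ and taking expectations gives (2). Identification follows because a probability distribution on $\mathbb R^{d+1}$ is determined by its values on products of Borel sets.

For (3), take $B_j=\{x_j\}$ and $C=\{y\}$. Then

$$w_j(z_j)=\begin{cases}(1-r_j)\,\mathbf 1[z_j=x_j]&\text{if }x_j\ne0,\\[2pt] r_j^{\,[z_j]_{\ne0}}&\text{if }x_j=0.\end{cases}$$

Write the expectation in (2) as a sum over the values $z$ of $\widetilde X^s$. The indicators restrict the sum to $z\leadsto x$, and the remaining factors are those in (3). ∎

## Appendix B. Identification of the Clean Distribution

We prove Corollary 5.2.

*Proof.* Apply Theorem 5.1 with $m^t=0$. Then $\widetilde X^t=X$ almost surely, $r_j=-m_j/(1-m_j)$, and $1-r_j=1/(1-m_j)$. Substituting these values into (3) gives the formula. ∎

## Appendix C. Justification for the Signed Adjustment

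We prove Proposition 1.

*Proof.* First let $f$ be the indicator of $B_1\times\dots\times B_d\times C$. Since

$$w_j(v)=\sum_{u_j\in\{0,1\}}(1-r_j)^{u_j}\,r_j^{1-u_j}\,\mathbf 1[vu_j\in B_j],$$

expanding the product in (2) gives (4).

In general, each side of (4) is the integral of $f$ against a finite signed measure. The two measures agree on all products of Borel sets, including the whole space. By the $\pi$–$\lambda$ theorem they are equal, so (4) holds for every bounded Borel $f$. ∎
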